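\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\method}{LILAC}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\KK}{\mathcal K}
\newcommand{\dt}{\Delta t}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{LILAC: Level-Line Alignment for Globally Convergent Data\\
Assimilation from Non-Injective and Uncalibrated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-injective sensor can leave exponentially many states consistent with a
single set of readings. Generative filters have nevertheless recovered
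turbulent flows from sparse measurements that discard the sign of the velocity.
Existing convergence theory for Navier--Stokes data assimilation concerns linear
observations and does not say whether such recovery is possible in general. We
prove that it is possible at every Reynolds number, and that it requires no
search over modes. The main step is an inequality that controls the energy
production of the estimation error by a linear functional of the estimate. This
functional is built from the raw readings and measures the misalignment of level
lines. It leads to a filter whose analysis step is a convex quadratic problem.
From any initial guess, the filter converges exponentially to within a multiple
of the data error, without knowing the sensor's response function. The response
may be any Lipschitz function that has no flat piece longer than a constant
times the viscosity, and in the absence of drag this threshold is sharp up to
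the constant. If the response is known and piecewise smooth, finitely many point
sensors give exact convergence without noise, and an error proportional to the
noise level otherwise. The Bayesian filter inherits this accuracy uniformly in
time. The results hold for periodic two-dimensional flows, and for
three-dimensional flows that remain uniformly smooth.
\end{abstract}

\section{Introduction}

Data assimilation (DA) tracks a dynamical system by repeatedly correcting a model
forecast with measurements. For a chaotic system, the basic question is whether
the corrections can overcome the growth of errors indefinitely, even from a poor
initial guess. The question is hardest when the sensors are non-injective. If
$m$ sensors report absolute values, up to $2^m$ sign patterns fit each set of
readings, and a correction toward the wrong pattern can reinforce itself.

For linear observations of the Navier--Stokes equations, the theory is well
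developed. Finitely many point values determine a two-dimensional flow
asymptotically \citep{foias1984}. Nudging recovers the flow from any
initialization \citep{azouani2014}, also from noisy data at discrete times
\citep{foias2016}, from one velocity component \citep{farhat2016}, and
conditionally in three dimensions \citep{biswas2021}. Long-time accuracy is
known for 3DVar \citep{brett2013}, for the Bayesian filter \citep{sanz2015}, and
for ensemble Kalman filters \citep{sanz2024}. Other extensions treat nonlinear
feedback laws \citep{carlson2024} and boundary measurements
\citep{delsarto2026}. In all of these works the data reveal a linear image of
the error, which the algorithm then damps. A non-injective sensor provides no
such image, since the data misfit can vanish while the error is large.

Generative filters approach this difficulty by representing several posterior
modes at once \citep{bao2024,transue2025}. Our starting point is FREESIA
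\citep{ni2026}, which transports samples toward the posterior of a
Gaussian-mixture forecast surrogate. In its hardest experiment, FREESIA recovers
a Kolmogorov flow at Reynolds number $1000$ from sparse readings of
$|\arctan(10u_i)|$, while all six baselines retain order-one errors. Its error
bound covers one analysis step and contains a forecast-surrogate term, and a
theory for repeated cycles is left as future work. To our knowledge it was not
known whether any filter, including the exact Bayesian one, is guaranteed to
track a turbulent flow from such data.

We answer this question using a property of the fluid equations. Whatever the
response $h$ may be, the field $h(u_i)$ is constant along the level lines of the
velocity component $u_i$. Requiring an estimate to be constant along the same
lines is a \emph{linear} constraint. It leaves signs and amplitudes
undetermined. However, the errors that satisfy it are unable to draw energy from
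the flow, so dissipation removes them. We call the resulting filter \method{}
(Level-lIne Linear Analysis Correction). Penalties on misaligned level lines are
established in joint geophysical inversion \citep{gallardo2003} and imaging
\citep{ehrhardt2014}, and the div--curl structure of the convective term is
classical \citep{coifman1993}. The new point is that such a penalty controls all
of the instability of the Navier--Stokes error equation.

The contributions are as follows.
\begin{itemize}
\item We bound the error production by a linear, data-defined operator
(Theorem~\ref{thm:key}). From this we obtain a globally convergent
discrete-time filter for sensors whose response is non-injective, unknown, and
possibly different in every cycle (Theorem~\ref{thm:unknown}).
\item For a known response, we prove exact convergence from finitely many point
sensors and an error of the order of the noise (Theorem~\ref{thm:known}). This
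extends the determining-nodes theorem and the long-time accuracy of the Bayesian
filter to non-injective observations (Corollary~\ref{cor:bayes}).
\item We show that every method can fail if the response has longer flat
pieces, if it varies with location, or if one component is unobserved
(Proposition~\ref{prop:sharp}).
\end{itemize}

\noindent Section~\ref{sec:problem} specifies the flow and the sensors.
Section~\ref{sec:method} derives the filter, Section~\ref{sec:theory} states its
guarantees, and Section~\ref{sec:examples} gives examples and counterexamples.
Appendix~\ref{app:proofs} contains the proofs.

\section{Problem Formulation}
\label{sec:problem}

Let $\TT=(\mathbb R/2\pi\mathbb Z)^d$, $d\in\{2,3\}$, carry normalized Lebesgue
measure. Let $H$ be the space of mean-zero, divergence-free $L^2$ vector fields,
and let $\PP$ be the orthogonal projection onto $H$. Write $\|\cdot\|$ for the
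$L^2$ norm and $\|z\|_r=\|(-\Delta)^{r/2}z\|$. The letters $c$ and $C$ denote
positive absolute constants that may change between occurrences.

\paragraph{Dynamics.}
The true velocity solves
\begin{equation}
\partial_tu+\PP(u\cdot\nabla u)=\nu\Delta u-\alpha u+f,
\label{eq:nse}
\end{equation}
with viscosity $0<\nu\le1$, drag $0\le\alpha\le1$, and smooth forcing $f\in H$.
These are known to the filter. Let $\Psi_t$ be the solution map. We assume that,
for some $M\ge\max\{1,\|f\|_4\}$,
\begin{equation}
u(t)\in\KK:=\{z\in H:\|z\|_4\le M\}\qquad\text{for all }t\ge0.
\label{eq:regular}
\end{equation}
For $d=2$, every solution satisfies this after a transient, with $M$ polynomial
in $1/\nu$ for fixed $f$ \citep{doering1995}. For $d=3$ it is a regularity
assumption. No smallness is assumed. By Sobolev embedding, we can fix $L=CM\ge1$
such that $\|z\|_{L^\infty}\le L$ and $\|\nabla z\|_{L^\infty}\le L$ whenever
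$z\in H$ and $\|z\|_4\le2M$.

Set $\lambda=\nu+\alpha$ and $D(z)=\nu\|\nabla z\|^2+\alpha\|z\|^2$. The
Poincar\'e inequality gives
\begin{equation}
\lambda\|z\|^2\le D(z),\qquad \sqrt{\nu\lambda}\,\|z\|\,\|\nabla z\|\le D(z).
\label{eq:poincare}
\end{equation}

\paragraph{Observations.}
At times $t_k=k\dt$, sensors at the points $p$ of a finite set $S\subset\TT$
report
\begin{equation}
Y_{k,i}(p)=h_{k,i}\bigl(u_i(p,t_k)\bigr)+\xi_{k,i}(p),\qquad i=1,\dots,d.
\label{eq:obs}
\end{equation}
Write $h_k(z)=(h_{k,i}(z_i))_{i\le d}$, and let $y_k=h_k(u(t_k))$ be the
noiseless response field. Let $p(x)$ be a sensor nearest to $x$, and define the
fill distance and the noise size by
\[
\ell=\sup_x|x-p(x)|,\qquad \eta_k=\|\xi_k\circ p\|.
\]
We say that the noise has level $\sigma$ if $\EE\,\xi_{k,i}(p)^2\le\sigma^2$ for
all $k,i,p$. In that case $\EE\eta_k^2\le d\sigma^2$.

\paragraph{Responses.}
After rescaling the data, we take every response to be $1$-Lipschitz on
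$[-L,L]$. Set
\[
\tau=\sqrt{\nu\lambda}/16.
\]
For $\Gamma\ge1$, call a response $h$ \emph{$\Gamma$-resolving} if there is a
Lipschitz function $g$ with $|g|\le\Gamma$ and $|g'|\le\Gamma$ such that
\begin{equation}
\phi(a):=-L+\int_{-L}^a g(b)h'(b)\,db
\quad\text{satisfies}\quad
|\phi(a)-a|\le\tau\ \text{ on }[-L,L].
\label{eq:resolving}
\end{equation}
The function $g$ may change sign, and it is used only in the proofs. The
condition places no restriction on the number of preimages of a reading.

\begin{lemma}
\label{lem:sensor}
Let $h$ be $1$-Lipschitz on $[-L,L]$.
\begin{enumerate}
\item[(a)] If $h$ is not constant on any subinterval of length $\tau/4$, then
$h$ is $\Gamma$-resolving for some finite $\Gamma$.
\item[(b)] If $h'$ is $1$-Lipschitz and $\{|h'|<\theta\}$ has measure at most
$\tau$ for some $\theta\in(0,1]$, then $h$ is $\theta^{-2}$-resolving.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sensor}. In Sections~\ref{sec:method}
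and~\ref{sec:theory}, all $h_{k,i}$ are $\Gamma$-resolving with a common
$\Gamma$.

\section{LILAC Filter}
\label{sec:method}

This section first turns the readings into a linear constraint that controls the
growth of errors. It then uses the constraint in an analysis step for sparse and
noisy data.

\subsection{Linear Pseudo-Observations from Level Lines}

Fix an observation time and suppress $k$. If $v$ also solves
Eq.~\ref{eq:nse}, the error $w=v-u$ satisfies
\begin{equation}
\frac12\frac{d}{dt}\|w\|^2+D(w)=-Q_u(w),
\qquad
Q_u(w):=\int(w\cdot\nabla u)\cdot w=-\sum_i\int u_i\,w\cdot\nabla w_i .
\label{eq:energy}
\end{equation}
All growth of the error comes from the production term $Q_u$. For a field
$y=(y_i)_{i\le d}$, define the linear operator
\begin{equation}
A_yz=\bigl(\PP(y_i\nabla z_i)\bigr)_{i\le d}\in H^d.
\label{eq:operator}
\end{equation}
The curl of $y_i\nabla z_i$ is $\nabla y_i\times\nabla z_i$. Thus $A_yz$ is a
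weak measure of the misalignment between the level sets of $z_i$ and those of
$y_i$. Evaluating it requires neither the response function nor derivatives of
the data.

\begin{theorem}
\label{thm:key}
Let $u\in\KK$, let $y_i=h_i(u_i)$ with $\Gamma$-resolving responses $h_i$, and
set $\mu=8\Gamma^2(1+L)^2/\lambda$. Then $A_yu=0$. Moreover, every
$w\in H\cap H^1$ satisfies $\|A_yw\|\le L\|w\|$ and
\begin{equation}
|Q_u(w)|\le\tfrac14D(w)+\mu\|A_yw\|^2 .
\label{eq:key}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:key}. Since $A_yu=0$, we have $A_yw=A_yv$. The
last term in Eq.~\ref{eq:key} can therefore be computed from the estimate and
the readings alone.

The consequence is simplest with complete data in continuous time. Every strong
solution of
\[
\partial_tv+\PP(v\cdot\nabla v)=\nu\Delta v-\alpha v+f-\mu A_y^*A_yv
\]
obeys $\frac12\frac{d}{dt}\|w\|^2+\frac34D(w)\le0$, and hence
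$\|w(t)\|\le e^{-3\lambda t/4}\|w(0)\|$. The feedback is linear in $v$ and never
selects a branch of $h^{-1}$.

\subsection{Convex Analysis with Finitely Many Sensors}

Let $\widehat y_k\in L^2$ be any reconstruction of $y_k$, and set
\[
\varepsilon_k=\|\widehat y_k-y_k\|,\qquad \gamma=12\mu\dt .
\]
Starting from any $v_0^a\in\KK$, for instance zero, \method{} iterates
\begin{equation}
v_k^f=\Psi_{\dt}(v_{k-1}^a),
\qquad
v_k^a=\operatorname*{arg\,min}_{z\in\KK}
\Bigl\{\|z-v_k^f\|^2+\gamma\|A_{\widehat y_k}z\|^2\Bigr\}.
\label{eq:filter}
\end{equation}
The set $\KK$ is convex and compact in $C^1$, so the minimizer exists and is
unique. The analysis is a 3DVar step on an ellipsoid for the pseudo-observation
$0=A_{\widehat y_k}u+\text{error}$. The data enter through the observation
operator, and the observed value is always zero.

We use two reconstructions:
\begin{align}
\text{unknown response:}\qquad&\widehat y_k=Y_k\circ p,
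\label{eq:raw}\\
\text{known response:}\qquad&\widehat y_k=h_k(v_k^f)+\bigl(Y_k-h_k(v_k^f)\bigr)\circ p.
\label{eq:innovation}
\end{align}
The first copies each reading to the points nearest its sensor. The second does
the same with the innovation, so that its interpolation error shrinks with the
forecast error.

\section{Theoretical Analysis}
\label{sec:theory}

This section bounds the analysis error $e_k=\|v_k^a-u(t_k)\|$ over arbitrarily
many cycles. The first result holds for every reconstruction, however inaccurate.

\begin{theorem}
\label{thm:unknown}
There is an absolute constant $c_0>0$ with the following property. If
\begin{equation}
\dt\le c_0\,\frac{\nu\lambda^2}{\Gamma^2M^6},
\label{eq:dt}
\end{equation}
then the filter in Eq.~\ref{eq:filter} is well defined and, for all $k\ge1$,
\begin{equation}
e_k^2\le\Bigl(1-\frac{\lambda\dt}{3}\Bigr)e_{k-1}^2+24\mu L^2\dt\,\varepsilon_k^2 .
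\label{eq:recursion}
\end{equation}
In particular, with the reconstruction in Eq.~\ref{eq:raw} and noise of level
$\sigma$,
\begin{equation}
\EE e_k^2\le e^{-\lambda t_k/3}e_0^2
+C\,\frac{\Gamma^2M^4}{\lambda^2}\bigl(M^2\ell^2+\sigma^2\bigr).
\label{eq:unknown}
\end{equation}
This version of the filter uses nothing about the normalized responses except
the bound $\Gamma$.
\end{theorem}

The terms in Eq.~\ref{eq:unknown} account for initialization, sensor spacing,
and noise. With complete noiseless readings, Eq.~\ref{eq:recursion} gives exact
convergence although the sensor is never calibrated. Large noise can be offset
by more sensors. For $m$ sensors on a regular grid with independent centered
noise, averaging over cubes of side $s$ gives
$\EE\varepsilon_k^2\le C(M^2s^2+\sigma^2/(ms^d))$. The long-time error can thus
be made arbitrarily small at any fixed $\sigma$.

When the response is known, the spacing term disappears.

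\begin{theorem}
\label{thm:known}
Assume Eq.~\ref{eq:dt}, and let every $h_{k,i}'$ be $1$-Lipschitz on $[-L,L]$.
There is an absolute constant $c_1>0$ such that, if
\begin{equation}
\ell\le c_1\,\frac{\lambda(\nu\dt)^{3/2}}{\Gamma M^3},
\label{eq:ell}
\end{equation}
then the filter with the reconstruction in Eq.~\ref{eq:innovation} satisfies
\begin{equation}
e_k^2\le\Bigl(1-\frac{\lambda\dt}{4}\Bigr)e_{k-1}^2+48\mu L^2\dt\,\eta_k^2 .
\label{eq:known}
\end{equation}
Hence $e_k\to0$ exponentially for noiseless data. For noise of level $\sigma$,
\[
\EE e_k^2\le e^{-\lambda t_k/4}e_0^2+C\,\frac{\Gamma^2M^4}{\lambda^2}\,\sigma^2 .
\]
\end{theorem}

If $\dt$ is comparable to the bound in Eq.~\ref{eq:dt}, which can be arranged by
discarding more frequent data, then a number of sensors polynomial in $1/\nu$,
$M$ and $\Gamma$ suffices. This number depends on neither the noise level nor
the desired accuracy.

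\paragraph{Responses with kinks.}
Theorem~\ref{thm:known} also covers a continuous, piecewise $C^{1,1}$ response
$h$ with finitely many kinks. Let $Z$ be the set of values of $h$ at the kinks,
and define $F$ by $F'(s)=\min\{1,\operatorname{dist}(s,Z)\}$. Replacing each
reading $Y$ by $F(Y)$ does not enlarge the noise. Since $F$ is strictly
increasing, $F\circ h$ has the same flat pieces as $h$. Its derivative
$F'(h)h'$ is Lipschitz on each piece and vanishes at the kinks, so it is
Lipschitz on $[-L,L]$. A final rescaling gives the required normalization.

\begin{corollary}
\label{cor:bayes}
Assume the hypotheses of Theorem~\ref{thm:known}.
\begin{enumerate}
\item[(a)] If two solutions $u,\widetilde u$ satisfy Eq.~\ref{eq:regular} and
the difference of their noiseless readings on $S$ tends to zero, then
$\|u(t_k)-\widetilde u(t_k)\|\to0$.
\item[(b)] Let $u(0)$ have any law under which Eq.~\ref{eq:regular} holds almost
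surely, let the noise have level $\sigma$, and let $p_k^a$ be the conditional
law of $u(t_k)$ given $Y_1,\dots,Y_k$. Then, for all $k$,
\[
\EE\int\|z-u(t_k)\|^2\,p_k^a(dz)
\le2M^2e^{-\lambda t_k/4}+C\,\frac{\Gamma^2M^4}{\lambda^2}\,\sigma^2 .
\]
\end{enumerate}
\end{corollary}

Part (b) concerns the distribution that generative filters aim to approximate.
Its modes far from the truth lose their mass exponentially fast, down to a level
set by the noise. The proofs are in Appendices~\ref{app:forecast}--\ref{app:known}.

\section{Examples}
\label{sec:examples}

We first apply the results to sign-blind sensing and then test the necessity of
the hypotheses. All examples are analytical.

\subsection{Kolmogorov Flow: Sign-Blind Observations}

\paragraph{Setup.}
The benchmark of \citet{ni2026} has $d=2$, $f=(\sin4x_2,0)$, and
$h(a)=|\arctan(10a)|$. After the kink is removed, Lemma~\ref{lem:sensor}(b)
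applies with $\theta=c\min\{\tau,M^{-2}\}$. For $h(a)=|a-a_0|$ it applies with
$\theta=\tau/2$.

\paragraph{Results.}
In both cases $\Gamma$ and $M$ are polynomial in $1/\nu$. A sensor count and an
observation frequency polynomial in the Reynolds number therefore suffice to
recover every flow on the attractor from any initial guess in $\KK$. These
sufficient conditions are far more demanding than the settings of that
experiment.

For a prescribed accuracy $\delta$, the sensors need only be slightly denser
than the scale of the flow itself. Suppose that $u(t)$ extends holomorphically,
with bound $M$, to a strip of width $\rho\le1$, and that $|u_i|$ is read without
noise on a grid of $(2n+1)^d$ points. Use the response $a^2/(2L)$, and let
$\widehat y_k$ be the trigonometric interpolant of the squared, rescaled
readings. The decay of Fourier coefficients gives
$\varepsilon_k\le CM\rho^{-d}e^{-\rho n}$. By Eq.~\ref{eq:recursion}, the
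long-time error is at most $\delta\le1$ once
$n\ge C\rho^{-1}\log(2M/(\nu\rho\delta))$.

\subsection{Laminar Flow: Misfit Feedback and the Convergence Rate}

\paragraph{Setup.}
Let $d=2$, $h(a)=|a|$, and $U=(\sin x_2,0)$, with complete noiseless readings.

\paragraph{Results.}
Take $f=\lambda U$, so that $u=U$ is a steady solution. Nudging along the
gradient of the squared misfit adds the feedback
$-\beta\operatorname{sign}(v_i)(|v_i|-|u_i|)$. For every gain $\beta>\lambda$,
substitution shows that
\[
v=-\frac{\beta-\lambda}{\beta+\lambda}\,U
\]
is a steady state of the nudged equation. This natural extension of linear
nudging is therefore not globally convergent, even for laminar flow.

Now take $f=0$. The solutions $\pm e^{-\lambda t}U$ have identical readings, so
every estimate has error at least $e^{-\lambda t}\|U\|$ for one of them. The
exponential rates in Section~\ref{sec:theory} are thus optimal up to a constant
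factor.

\subsection{Twin Steady States: Limits of Identifiability}

\begin{proposition}
\label{prop:sharp}
Let $d=2$ and $\alpha=0$. There are a constant $C_*$ and a smooth field $s$ such
that, for every $\nu$, some smooth forcing admits two distinct smooth steady
states whose complete noiseless readings agree in each of the following
situations:
\begin{enumerate}
\item[(a)] the responses are constant on $[-C_*\nu,C_*\nu]$;
\item[(b)] only $|u_2|$ is observed;
\item[(c)] both components are observed through the known, location-dependent
responses $|u_i(x)-\nu s_i(x)|$.
\end{enumerate}
In these situations no filter converges to both steady states.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. For $\alpha=0$,
Lemma~\ref{lem:sensor}(a) admits all flat pieces shorter than $\nu/64$, so part
(a) shows that the threshold has the right order. Part (b) separates
non-injective from linear observations, for which one component is enough
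\citep{farhat2016}.

\section{Conclusion}

Non-injective measurements of the velocity components determine a Navier--Stokes
flow, and a convex filter recovers it. The readings reveal level lines,
agreement of level lines suppresses the production of error energy, and
dissipation resolves the remaining ambiguity. This gives global, time-uniform
accuracy for \method{} and for the Bayesian filter.

The results concern state estimation with a perfect model. They do not show that
FREESIA itself is stable, and \method{} does not sample the posterior. We have
not optimized the polynomial thresholds, analyzed spatial discretization, or
tested the filter numerically. Sensors that mix components, such as the speed
$|u|$, are not covered. Because the pseudo-observation is linear, it can also be
supplied to an ensemble or flow filter. Whether global convergence persists with
an ensemble covariance in the analysis step is open.

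\subsection*{AI use statement}

An AI system developed the results and wrote this manuscript. The proofs have
not been independently reviewed.

\begin{thebibliography}{99}
\small

\bibitem[Azouani et~al.(2014)]{azouani2014}
A.~Azouani, E.~Olson, and E.~S. Titi. Continuous data assimilation using general
interpolant observables. \emph{J. Nonlinear Sci.}, 24:277--304, 2014.

\bibitem[Bao et~al.(2024)]{bao2024}
F.~Bao, Z.~Zhang, and G.~Zhang. An ensemble score filter for tracking
high-dimensional nonlinear dynamical systems. \emph{Comput. Methods Appl. Mech.
Engrg.}, 432, 2024.

\bibitem[Biswas and Price(2021)]{biswas2021}
A.~Biswas and R.~Price. Continuous data assimilation for the three-dimensional
Navier--Stokes equations. \emph{SIAM J. Math. Anal.}, 53, 2021.

\bibitem[Brett et~al.(2013)]{brett2013}
C.~E.~A. Brett, K.~F. Lam, K.~J.~H. Law, D.~S. McCormick, M.~R. Scott, and A.~M.
Stuart. Accuracy and stability of filters for dissipative PDEs. \emph{Physica
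D}, 245:34--45, 2013.

\bibitem[Carlson et~al.(2024)]{carlson2024}
E.~Carlson, A.~Larios, and E.~S. Titi. Super-exponential convergence rate of a
nonlinear continuous data assimilation algorithm: the 2D Navier--Stokes equation
paradigm. \emph{J. Nonlinear Sci.}, 34, 2024.

\bibitem[Coifman et~al.(1993)]{coifman1993}
R.~Coifman, P.-L. Lions, Y.~Meyer, and S.~Semmes. Compensated compactness and
Hardy spaces. \emph{J. Math. Pures Appl.}, 72:247--286, 1993.

\bibitem[Del~Sarto and Priyasad(2026)]{delsarto2026}
G.~Del~Sarto and B.~Priyasad. Continuous data assimilation for the 2D
Navier--Stokes equations from partial tangential boundary observations.
arXiv:2607.23707, 2026.

\bibitem[Doering and Gibbon(1995)]{doering1995}
C.~R. Doering and J.~D. Gibbon. \emph{Applied Analysis of the Navier--Stokes
Equations}. Cambridge University Press, 1995.

\bibitem[Ehrhardt and Arridge(2014)]{ehrhardt2014}
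M.~J. Ehrhardt and S.~R. Arridge. Vector-valued image processing by parallel
level sets. \emph{IEEE Trans. Image Process.}, 23:9--18, 2014.

\bibitem[Farhat et~al.(2016)]{farhat2016}
A.~Farhat, E.~Lunasin, and E.~S. Titi. Abridged continuous data assimilation for
the 2D Navier--Stokes equations utilizing measurements of only one component of
the velocity field. \emph{J. Math. Fluid Mech.}, 18:1--23, 2016.

\bibitem[Foias et~al.(2016)]{foias2016}
C.~Foias, C.~F. Mondaini, and E.~S. Titi. A discrete data assimilation scheme
for the solutions of the two-dimensional Navier--Stokes equations and their
statistics. \emph{SIAM J. Appl. Dyn. Syst.}, 15:2109--2142, 2016.

\bibitem[Foias and Temam(1984)]{foias1984}
C.~Foias and R.~Temam. Determination of the solutions of the Navier--Stokes
equations by a set of nodal values. \emph{Math. Comp.}, 43:117--133, 1984.

\bibitem[Gallardo and Meju(2003)]{gallardo2003}
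L.~A. Gallardo and M.~A. Meju. Characterization of heterogeneous near-surface
materials by joint 2D inversion of dc resistivity and seismic data.
\emph{Geophys. Res. Lett.}, 30(13), 2003.

\bibitem[Meshalkin and Sinai(1961)]{meshalkin1961}
L.~D. Meshalkin and Ya.~G. Sinai. Investigation of the stability of a stationary
solution of a system of equations for the plane movement of an incompressible
viscous liquid. \emph{J. Appl. Math. Mech.}, 25:1700--1705, 1961.

\bibitem[Ni et~al.(2026)]{ni2026}
S.~Ni, Y.~Zhang, H.~Qi, X.~Guan, and L.~Ju. FREESIA: Covariance-aware posterior
transport for expressive and scalable data assimilation. arXiv:2609.25085, 2026.

\bibitem[Sanz-Alonso and Stuart(2015)]{sanz2015}
D.~Sanz-Alonso and A.~M. Stuart. Long-time asymptotics of the filtering
distribution for partially observed chaotic dynamical systems. \emph{SIAM/ASA J.
Uncertain. Quantif.}, 3:1200--1220, 2015.

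\bibitem[Sanz-Alonso and Waniorek(2024)]{sanz2024}
D.~Sanz-Alonso and N.~Waniorek. Long-time accuracy of ensemble Kalman filters
for chaotic and machine-learned dynamical systems. arXiv preprint, 2024.

\bibitem[Transue et~al.(2025)]{transue2025}
T.~Transue, B.~Chen, S.~Takao, and B.~Wang. Flow matching for efficient and
scalable data assimilation. arXiv preprint, 2025.

\bibitem[Yudovich(1965)]{yudovich1965}
V.~I. Yudovich. Example of the generation of a secondary stationary or periodic
flow when there is loss of stability of the laminar flow of a viscous
incompressible fluid. \emph{J. Appl. Math. Mech.}, 29:527--544, 1965.

\end{thebibliography}

\appendix
\section{Theoretical Derivations and Proofs}
\label{app:proofs}

For Lipschitz $h$ and $a\in C^1(\TT)$, we use the chain rule
$\nabla h(a)=h'(a)\nabla a$ almost everywhere. The right side is understood to
be zero where $\nabla a=0$.

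\subsection{Proof of Lemma~\ref{lem:sensor}}
\label{app:sensor}

(a) Divide $[-L,L]$ into equal intervals with length between $\tau/4$ and
$\tau/2$. On each interval $I$ we have $\int_I|h'|>0$, and we set
\[
g_0=\frac{|I|\operatorname{sign}(h')}{\int_I|h'|}\qquad\text{on }I.
\]
The function $a\mapsto-L+\int_{-L}^ag_0h'$ is nondecreasing and equals $a$ at
every division point. It therefore differs from $a$ by at most $\tau/2$. Choose
a smooth $g$ with $\|g-g_0\|_{L^1}\le\tau/2$. Since $|h'|\le1$, this $g$
satisfies Eq.~\ref{eq:resolving}.

(b) Take $g=h'/\max\{(h')^2,\theta^2\}$. Then $|g|\le\theta^{-1}$ and
$|g'|\le\theta^{-2}$. Also $0\le gh'\le1$, and $gh'=1$ outside a set of measure
at most $\tau$. This gives Eq.~\ref{eq:resolving}. \qed

\subsection{Proof of Theorem~\ref{thm:key}}
\label{app:key}

The field $h_i(u_i)\nabla u_i$ is the gradient of $\int_0^{u_i}h_i$, so
$A_yu=0$. Since $\PP\nabla(y_iw_i)=0$,
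\begin{equation}
(A_yw)_i=-\PP(w_i\nabla y_i).
\label{eq:parts}
\end{equation}
Together with $|\nabla y_i|\le L$, this gives $\|A_yw\|\le L\|w\|$.

\paragraph{Splitting the production.}
Let $g_i$ and $\phi_i$ be the functions of Eq.~\ref{eq:resolving} for $h_i$.
Insert $u_i=(u_i-\phi_i(u_i))+\phi_i(u_i)$ into the last expression in
Eq.~\ref{eq:energy}. Integrate the second part by parts, using
$\operatorname{div}w=0$ and $\nabla\phi_i(u_i)=g_i(u_i)\nabla y_i$. This yields
\begin{equation}
Q_u(w)=-\sum_i\int\bigl(u_i-\phi_i(u_i)\bigr)\,w\cdot\nabla w_i
+\sum_i\int g_i(u_i)\,w\cdot(w_i\nabla y_i).
\label{eq:split}
\end{equation}
By Eq.~\ref{eq:poincare}, the first sum has absolute value at most
$\sqrt d\,\tau\|w\|\|\nabla w\|\le D(w)/8$.

\paragraph{A divergence-free test field.}
The operator $A_y$ controls only the divergence-free part of $w_i\nabla y_i$,
whereas $g_i(u_i)w$ need not be divergence free. We correct it by a field
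tangent to the level sets of $u_i$. Define the antisymmetric matrix field
\[
\Omega_{jl}=\Delta^{-1}(\partial_lw_j-\partial_jw_l),
\qquad\text{so that}\qquad
\sum_l\partial_l\Omega_{jl}=w_j .
\]
By Plancherel's identity, $\sum_{j,l}\|\Omega_{jl}\|^2\le2\|w\|^2$. The operator
norm of a real antisymmetric matrix is at most $2^{-1/2}$ times its Frobenius
norm, so $\int|\Omega|_{\rm op}^2\le\|w\|^2$. For each $i$, define the vector
field $\zeta^i$ by
\[
\zeta^i_j=\sum_l\partial_l\bigl(g_i(u_i)\Omega_{jl}\bigr),
\qquad\text{that is,}\qquad
\zeta^i=g_i(u_i)\,w+g_i'(u_i)\,\Omega\nabla u_i .
\]
The first formula shows that $\zeta^i$ has mean zero and, by antisymmetry, zero
divergence. The second gives $\|\zeta^i\|\le\Gamma(1+L)\|w\|$. Hence
$\zeta^i\in H$. Antisymmetry also gives
\[
(\Omega\nabla u_i)\cdot\nabla y_i=h_i'(u_i)\,(\Omega\nabla u_i)\cdot\nabla u_i=0 .
\]
Using this identity and then Eq.~\ref{eq:parts}, we obtain
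\[
\int g_i(u_i)\,w\cdot(w_i\nabla y_i)
=\int\zeta^i\cdot(w_i\nabla y_i)
=-\langle\zeta^i,(A_yw)_i\rangle .
\]
Since $\sqrt d\le2$, the second sum in Eq.~\ref{eq:split} has absolute value at
most
\[
2\Gamma(1+L)\|w\|\|A_yw\|
\le\frac\lambda8\|w\|^2+\mu\|A_yw\|^2
\le\frac18D(w)+\mu\|A_yw\|^2 .
\]
Adding the two bounds proves Eq.~\ref{eq:key}. \qed

\subsection{Forecast estimates}
\label{app:forecast}

Fix a cycle $k$, and write $A=A_{y_k}$ and $w^f=v_k^f-u(t_k)$.

\begin{lemma}
\label{lem:forecast}
If Eq.~\ref{eq:dt} holds with $c_0$ sufficiently small, then the forecast
exists, $\|v_k^f\|_4\le2M$, and
\begin{align}
\|w^f\|_3^2&\le12(\nu\dt)^{-3}e_{k-1}^2,
\label{eq:smoothing}\\
\Bigl(1+\frac{\lambda\dt}2\Bigr)\|w^f\|^2&\le e_{k-1}^2+4\mu\dt\,\|Aw^f\|^2 .
\label{eq:forecast}
\end{align}
\end{lemma}

\begin{proof}
Shift time so that the cycle is $[0,\dt]$. Let $v(t)=\Psi_t(v_{k-1}^a)$ and
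$w=v-u$, so that $\|w(0)\|=e_{k-1}$ and $w(\dt)=w^f$.

\emph{Regularity.} Since $\lambda\le2$ and $\Gamma,M\ge1$, Eq.~\ref{eq:dt}
implies $\dt\le4c_0\nu/M^2$. Because $H^4$ is an algebra, the local strong
solution satisfies
\[
\frac d{dt}\|v\|_4^2\le C\nu^{-1}\|v\|_4^4+2M\|v\|_4 .
\]
For small $c_0$, it therefore exists on $[0,\dt]$ with $\|v\|_4\le2M$. The error
solves
\[
\partial_tw=\nu\Delta w-\alpha w-\PP\operatorname{div}G,
\qquad G=w\otimes v+u\otimes w .
\]
Multiplication by an $H^4$ function is bounded on $H^r$ for $0\le r\le3$. Thus
$\|G\|_{H^r}^2\le\nu\kappa\|w\|_r^2$, where $\kappa=CM^2/\nu$ and $C$ is taken
large enough that $\kappa\ge\lambda$. Since $\mu\le C\Gamma^2M^2/\lambda$, we can
choose $c_0$ so that
\begin{equation}
\kappa\dt\le\tfrac12,\qquad 384\,\mu L^2\kappa\dt\le\lambda .
\label{eq:small}
\end{equation}

\emph{Smoothing.} For $r=0,1,2,3$, the $H^r$ energy estimate reads
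\[
\frac d{dt}\|w\|_r^2+\nu\|w\|_{r+1}^2\le\kappa\|w\|_r^2 .
\]
Hence $E(t)=\sum_{r=0}^3(\nu t)^r\|w(t)\|_r^2/r!$ satisfies $E'\le\kappa E$. So
$E(\dt)\le2e_{k-1}^2$, which gives Eq.~\ref{eq:smoothing}. The case $r=0$ also
gives $\|w^f\|^2\le2\|w(t)\|^2$ for all $t\in[0,\dt]$. Consequently,
\begin{equation}
I:=\int_0^{\dt}D(w)\,dt\ge\frac{\lambda\dt}2\|w^f\|^2 .
\label{eq:Ilower}
\end{equation}

\emph{Variation within the cycle.} Write $w=z+q$, where
$z(t)=e^{t(\nu\Delta-\alpha)}w(0)$. Then $q(0)=0$ and
\[
\frac d{dt}\|q\|^2+D(q)\le\nu^{-1}\|G\|^2\le\kappa\|w\|^2 .
\]
Both $\sup_t\|q\|^2$ and $\int_0^{\dt}D(q)\,dt$ are therefore at most
$B:=\kappa I/\lambda$. For $a\ge0$ and $0\le t\le\dt$, we have
$(e^{-at}-e^{-a\dt})^2\le1-e^{-2a\dt}$. Applying this to each Fourier mode gives
\[
\|z(t)-z(\dt)\|^2\le\|z(0)\|^2-\|z(\dt)\|^2=2\int_0^{\dt}D(z)\,dt\le4I+4B .
\]
Combining the bounds for $z$ and $q$, and using $I\le B$, we get
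\begin{equation}
\|w(t)-w^f\|^2\le8I+16B\le24\,\kappa I/\lambda .
\label{eq:variation}
\end{equation}

\emph{Energy balance.} Equations~\ref{eq:nse} and~\ref{eq:regular} give
$\|\partial_tu\|_{L^\infty}\le C\|\partial_tu\|_2\le CM^2$. By
Eqs.~\ref{eq:energy} and~\ref{eq:poincare}, and since
$\sqrt{\nu\lambda}\ge\nu$, for small $c_0$ we have
\[
|Q_{u(t)}(w)-Q_{u(\dt)}(w)|\le CM^2\dt\,\|w\|\|\nabla w\|\le\tfrac18D(w).
\]
Apply Theorem~\ref{thm:key} to the state $u(\dt)$. By Eq.~\ref{eq:variation},
\[
|Q_{u(t)}(w(t))|
\le\tfrac38D(w)+\mu\|Aw(t)\|^2
\le\tfrac38D(w)+2\mu\|Aw^f\|^2+48\mu L^2\kappa I/\lambda .
\]
Integrating Eq.~\ref{eq:energy} and using Eq.~\ref{eq:small} now gives
\[
\|w^f\|^2+2I\le e_{k-1}^2+\tfrac34I+4\mu\dt\|Aw^f\|^2+\tfrac14I .
\]
Together with Eq.~\ref{eq:Ilower}, this is Eq.~\ref{eq:forecast}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}

Write $u=u(t_k)$ and $\widehat A=A_{\widehat y_k}$, and let $J$ be the objective
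in Eq.~\ref{eq:filter}. Every $z\in\KK$ has $|\nabla z|\le L$, so
\begin{equation}
\|(\widehat A-A)z\|\le L\varepsilon_k\qquad\text{for }z\in\KK .
\label{eq:perturb}
\end{equation}
Expand the quadratic $J$ about its minimizer $v_k^a$. Since $u$ lies in the
convex set $\KK$, the linear term in the direction $u-v_k^a$ is nonnegative, and
the quadratic term is at least $e_k^2$. Using $Au=0$ and Eq.~\ref{eq:perturb},
we find
\begin{equation}
e_k^2+J(v_k^a)\le J(u)\le\|w^f\|^2+\gamma L^2\varepsilon_k^2 .
\label{eq:prox}
\end{equation}
Again because $Au=0$,
\[
Aw^f=A(v_k^f-v_k^a)+\widehat Av_k^a+(A-\widehat A)v_k^a .
\]
Equation~\ref{eq:small} and $\kappa\ge\lambda$ imply $\gamma L^2\le1$. Hence
\[
\frac\gamma3\|Aw^f\|^2
\le\|v_k^f-v_k^a\|^2+\gamma\|\widehat Av_k^a\|^2+\gamma L^2\varepsilon_k^2
=J(v_k^a)+\gamma L^2\varepsilon_k^2 .
\]
Insert this into Eq.~\ref{eq:prox} and recall that $\gamma/3=4\mu\dt$:
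\begin{equation}
e_k^2\le\|w^f\|^2-4\mu\dt\|Aw^f\|^2+24\mu L^2\dt\,\varepsilon_k^2 .
\label{eq:analysis}
\end{equation}
The analysis thus removes the term that allowed the error to grow during the
forecast. Indeed, Eq.~\ref{eq:forecast} bounds the first two terms on the right
of Eq.~\ref{eq:analysis} by $(1+\lambda\dt/2)^{-1}e_{k-1}^2$. Since
$\lambda\dt\le1$, we have $(1+\lambda\dt/2)^{-1}\le1-\lambda\dt/3$. This proves
Eq.~\ref{eq:recursion}.

The field $y_k$ is $L$-Lipschitz, so the reconstruction in Eq.~\ref{eq:raw} has
$\varepsilon_k\le L\ell+\eta_k$. Taking expectations in Eq.~\ref{eq:recursion}
and summing the geometric series gives Eq.~\ref{eq:unknown}. \qed

\subsection{Proofs of Theorem~\ref{thm:known} and Corollary~\ref{cor:bayes}}
\label{app:known}

Let $r=h_k(u(t_k))-h_k(v_k^f)$. The reconstruction in Eq.~\ref{eq:innovation}
satisfies
\[
\widehat y_k-y_k=(r\circ p-r)+\xi_k\circ p .
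\]
Suppressing $k$, we have
\[
\nabla r_i=-h_i'(u_i)\nabla w_i^f+\bigl(h_i'(u_i)-h_i'(v_i^f)\bigr)\nabla v_i^f .
\]
Both $u_i$ and $v_i^f$ take values in $[-L,L]$. Therefore
$|\nabla r|\le|\nabla w^f|+L|w^f|\le CM\|w^f\|_3$ pointwise, and
Eq.~\ref{eq:smoothing} gives
\[
\varepsilon_k^2\le CM^2\ell^2(\nu\dt)^{-3}e_{k-1}^2+2\eta_k^2 .
\]
Substitute this into Eq.~\ref{eq:recursion}. The coefficient of $e_{k-1}^2$
increases by at most
\[
C\,\frac{\Gamma^2M^6\ell^2}{\lambda(\nu\dt)^3}\,\dt
\le Cc_1^2\lambda\dt\le\frac{\lambda\dt}{12},
\]
provided $c_1$ is small. This proves Eq.~\ref{eq:known}, and the remaining
claims of Theorem~\ref{thm:known} follow by iteration.

For Corollary~\ref{cor:bayes}(a), run the filter on the noiseless readings of
$u$. These are also readings of $\widetilde u$ with $\eta_k\to0$. By
Eq.~\ref{eq:known}, the same sequence $v_k^a$ approaches both solutions.

For part (b), let $\bar u_k$ be the mean of $p_k^a$, and start \method{} from
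zero, so that $e_0\le M$. The conditional mean minimizes the mean-square error
among functions of the data, and $v_k^a$ is such a function. Hence
\[
\EE\int\|z-u(t_k)\|^2\,p_k^a(dz)=2\,\EE\|\bar u_k-u(t_k)\|^2\le2\,\EE e_k^2 ,
\]
and Theorem~\ref{thm:known} gives the bound. The same argument applies when
$p_k^a$ is conditioned on the original readings and \method{} uses the
transformed readings $F(Y)$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

We use the classical result that a Kolmogorov shear flow has, at a critical
amplitude, a steady neutral mode with any given nonzero streamwise wavenumber
smaller than the shear wavenumber \citep{meshalkin1961,yudovich1965}. With
wavenumbers $1$ and $2$, it states that there are $a>0$ and a nonzero smooth
$z\in H$ such that $s=(a\sin2x_2,0)$ satisfies
\[
\PP(s\cdot\nabla z+z\cdot\nabla s)=\Delta z .
\]
Set
\[
u^\pm=\nu(s\pm z),\qquad
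f=\nu^2\bigl[\PP(s\cdot\nabla s+z\cdot\nabla z)-\Delta s\bigr].
\]
Then $\PP(u^\pm\cdot\nabla u^\pm)-\nu\Delta u^\pm=f$, because the terms that are
odd in $z$ cancel. So $u^+$ and $u^-$ are distinct steady states for the same
forcing.

With $C_*=\|s\|_{L^\infty}+\|z\|_{L^\infty}$, all of their components lie in
$[-C_*\nu,C_*\nu]$, which proves (a). Since $s_2=0$, we have
$|u_2^\pm|=\nu|z_2|$, which proves (b). Finally, $|u_i^\pm-\nu s_i|=\nu|z_i|$,
which proves (c). \qed

\end{document}
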